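# On Stabilizable Convex Processes That No Borel Controller Stabilizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A convex process is stabilizable if every feasible state can be driven to the origin asymptotically. This paper asks whether some notion of Lyapunov function characterizes this property, and gives a negative answer. There is a stabilizable convex process on $\mathbb R^{19}$, defined by finitely many linear inequalities with integer coefficients, that no Borel measurable controller stabilizes. Consequently no closed Lyapunov function certifies its stabilizability, even a nonconvex and time-varying one. The reason is that stabilizability of such processes is $\Pi^1_2$-complete. It is also shown that the cone of stabilizable states need not be a Borel set.

## I. Introduction

This paper concerns difference inclusions

$$x_{k+1}\in H(x_k), \tag{1}$$

in which the graph of $H:\mathbb R^n\rightrightarrows\mathbb R^n$ is a convex cone. Such maps are called convex processes [1], and they model linear systems with conic constraints on states and inputs.

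For strict processes, those with nonempty values everywhere, stabilizability is described by spectral tests [2], [3] and has been studied through convex Lyapunov functions [4]. State constraints destroy strictness. Eising and Camlibel [5] therefore call $H$ stabilizable if every *feasible* state is the start of a trajectory tending to zero. They adapt the definition of Lyapunov functions to this notion, and show by examples that the new definition fits better than the old one. In [6, Theorem 4.4] they prove that, under a condition on the domain, stabilizability is equivalent to exponential stabilizability and to a spectral test.

Could a further change of definition give an exact fit? One might give up convexity, homogeneity, time invariance, or the geometric rate of decrease. We show that none of this suffices. Our results concern processes defined by finitely many integer linear inequalities.

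1. Stabilizability is $\Pi^1_2$-complete, already in dimension 19 (Theorem 14). Thus the quantifiers "for every state there is a trajectory" cannot be traded for "there is a function such that for every state".
2. Some stabilizable process has no Borel stabilizing controller, and hence no Lyapunov function in a very wide sense (Theorem 15).
3. The stabilizable states can form a non-Borel set (Theorem 16).
4. If a uniform bound on the overshoot is also required, Borel controllers always exist, and the problem becomes $\Pi^1_1$-complete (Theorem 17).

The closest earlier results concern decidability. Stability is undecidable for saturated linear systems [7] and for linear model predictive control [8]. For linear systems, reachability is undecidable with certain nonconvex input sets and Positivity-hard with polytopic ones [9]. On the other hand, existence of an infinite real trajectory of a polyhedral relation is decidable, and in fact NP-complete [10].

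Undecidability does not answer our question, because a Lyapunov function is an infinite object. For instance, the converse theorem of [11] applies to the systems of [7]. Even $\Pi^1_1$-hardness would leave room for a converse theorem.

Nonexistence of Borel policies is classical in dynamic programming [12], but there a complicated Borel set is part of the problem data. Completeness for $\Pi^1_2$ is known for discrete models such as tiling systems [13]. Here the only datum is one convex polyhedral cone. The difficulty is that convexity allows all mixtures of the intended transitions, and that every feasible state has to be accounted for.

We borrow several tools. Transitions are combined by the convex hull construction of Balas [14]. Excluding mixtures by means of a parabola and its tangents is an idea of Monniaux [15], [16]; quadratic clocks also appear in [10]. The encoding of trees by recurring computations in Theorem 17 follows Harel [17]. Deducing a counterexample from a gap in complexity is a standard method of descriptive set theory. The new ingredients are the process of Section V, in which every unintended feasible state can be driven to zero, and the scalar convex system of Section VI, which detects infinite increasing sequences in a linear order.

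Sections II and III collect preliminaries, and Section IV says what we count as a Lyapunov function. Sections V and VI contain the two constructions. The main results are proved in Section VII, and Section VIII concludes.

## II. Convex processes

Throughout, $\mathbb N$ contains $0$, $\|\cdot\|$ is the maximum norm, and inequalities between vectors hold entrywise. A convex process is *closed* if its graph is closed. We call it *rational* if its graph is $\{(x,x')\mid Ex+E'x'\ge0\}$ for integer matrices $E,E'$. These matrices are the input of our decision problems.

A *trajectory* is a sequence $(x_k)_{k\in\mathbb N}$ satisfying (1). It is *stable* if $x_k\to0$. The initial states of trajectories form the *feasible set* $\mathcal F(H)$, and those of stable trajectories form the *stabilizable set* $\mathcal S(H)$. As in [5], $H$ is *stabilizable* if $\mathcal F(H)\subseteq\mathcal S(H)$.

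We say that $H$ is stabilizable *with bounded overshoot* if there is a constant $C$ such that every feasible $x_0$ starts a stable trajectory with $\sup_k\|x_k\|\le C\|x_0\|$.

**Lemma 1.** *If $H$ is a closed convex process with $H(0)=\{0\}$, then $\mathcal F(H)$ is closed.*

**Proof.** There is a $K$ with $\|x'\|\le K\|x\|$ on the graph, since otherwise normalizing $x'$ and taking a limit gives a unit vector in $H(0)$. Hence a sequence of trajectories whose initial states converge is bounded at each time. A diagonal subsequence converges to a trajectory from the limit state. ∎

## III. Borel and analytical sets

We consider relations between natural numbers, real vectors, and sequences of these. A relation is *arithmetical* if it is built from computable conditions and comparisons of real coordinates with rationals, using connectives and quantifiers over $\mathbb N$. Prefixing quantifiers over sequences in the patterns $\exists$, $\forall$, $\exists\forall$ and $\forall\exists$ gives the classes $\Sigma^1_1$, $\Pi^1_1$, $\Sigma^1_2$ and $\Pi^1_2$. Each class is closed under conjunction, disjunction, quantifiers over $\mathbb N$ and computable substitution. Completeness refers to computable many-one reductions.

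A *tree* is a set of finite sequences of natural numbers that is closed under prefixes. We use the following standard facts [18], [19].

**(F1)** Every $\Pi^1_2$ subset of $\mathbb N$ has the form $\{e\mid (e,\theta)\in U\text{ for all }\theta\}$, with $U\subseteq\mathbb N\times\{0,1\}^{\mathbb N}$ in $\Sigma^1_1$. For every $\Sigma^1_1$ set $U$ of this type there are trees $T_{e,\theta}$ such that $(e,\theta)\in U$ if and only if $T_{e,\theta}$ has an infinite branch. Whether $s\in T_{e,\theta}$ is computable from $e$, $s$ and the first $|s|$ bits of $\theta$. The same normal form holds without $\theta$.

**(F2)** A tree has an infinite branch if and only if it contains an infinite decreasing sequence for the Kleene–Brouwer order. This is a computable linear order on finite sequences.

**(F3)** A $\Pi^1_2$-complete set is not $\Sigma^1_2$. Some $\Sigma^1_1$ subset of $\{0,1\}^{\mathbb N}$ is not Borel.

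**(F4)** Let $\Delta^1_1(x,c)$ denote the set of sequences that are hyperarithmetical in $(x,c)$. For every Borel map $\Gamma:\mathbb R^n\to(\mathbb R^n)^{\mathbb N}$ there is a $c\in\mathbb N^{\mathbb N}$ with $\Gamma(x)\in\Delta^1_1(x,c)$ for all $x$. If $W$ is $\Pi^1_1$, then so is the relation $\exists\xi\in\Delta^1_1(x,c)\ W(e,x,c,\xi)$ [18, 4D.3].

**(F5)** (Arsenin–Kunugui [19, Theorem 18.18].) If a Borel subset of a product of two Polish spaces has $\sigma$-compact sections, then its projection is Borel, and the set contains the graph of a Borel map defined on that projection.

## IV. Lyapunov functions

A weak Lyapunov function singles out successors that are good enough to guarantee convergence. The next definition retains only this feature and a mild regularity condition.

**Definition 2.** Let $\mathcal D_k\subseteq(\mathbb R^n)^{k+1}\times\mathbb R^n$, $k\in\mathbb N$, be Borel sets whose sections $\mathcal D_k(x_0,\dots,x_k)$ are countable unions of closed sets. Call a finite or infinite sequence *descending* if $x_0\in\mathcal F(H)$ and, at each step,

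$$x_{k+1}\in\mathcal F(H)\cap H(x_k)\cap\mathcal D_k(x_0,\dots,x_k).$$

We call $(\mathcal D_k)$ a *descent rule* for $H$ if every finite descending sequence can be extended by one step, and every infinite descending sequence tends to zero.

**Example 3.** A weak Lyapunov function $V$ in the sense of [5] is closed and lies between two positive multiples of $\|x\|^2$ on $\mathcal F(H)$. For some $\gamma<1$, every feasible $x$ has a feasible successor $x'$ with $V(x')\le\gamma V(x)$. This inequality defines a descent rule.

More generally, Definition 2 covers every decrease condition

$$V_{k+1}(x_{k+1})\le\beta_k(x_0,\dots,x_k)\quad\text{or}\quad V_{k+1}(x_{k+1})<\beta_k(x_0,\dots,x_k)$$

with closed (that is, lower semicontinuous) functions $V_k$ and Borel functions $\beta_k$, provided it can always be met and forces convergence.

**Definition 4.** A *Borel controller* for $H$ is a Borel map $\mathbb R^n\to(\mathbb R^n)^{\mathbb N}$ that assigns to each feasible state a stable trajectory starting there.

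Any stabilizing Borel feedback, whether static, dynamic or time-varying, gives a Borel controller.

**Lemma 5.** *Let $H$ be a closed convex process with $H(0)=\{0\}$. If $H$ has a descent rule, then it has a Borel controller.*

**Proof.** Let $Z_k$ be the set of descending sequences $(x_0,\dots,x_k)$. By Lemma 1 these sets are Borel, and $Z_{k+1}$ has nonempty $\sigma$-compact sections over $Z_k$. By (F5) we can select $x_{k+1}$ as a Borel function on $Z_k$. Compose these selections, and assign the zero sequence to infeasible states. ∎

## V. Programs and their convex processes

We first introduce switched systems that are easy to design. We then turn each of them into a single convex process.

**Definition 6.** A *program* with $d\ge2$ registers consists of a set of instructions $B=\{0,\dots,r-1\}$, $r\ge2$, and nonempty rational polytopes $R_b\subseteq[-1,1]^d\times[-1,1]^d$ for $b\in B$. Put $\kappa_0=1$ and $\kappa_b=\frac12$ for $b\ne0$. Let $f(w)$ denote the first two coordinates of $w\in\mathbb R^d$. Let $\Omega\subseteq B^{\mathbb N}$ consist of the sequences with infinitely many nonzero entries.

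A *run along* $\omega\in\Omega$ is a sequence $(t_k,w_k,y_k)\in(0,\infty)\times\mathbb R^d\times\mathbb R^2_+$ with

$$(w_k,w_{k+1})\in R_{\omega_k},\qquad t_{k+1}=\kappa_{\omega_k}t_k,\qquad
y_{k+1}\le\begin{cases}y_k+t_kf(w_k)&\text{if }\omega_k=0,\\ y_k&\text{otherwise.}\end{cases}$$

The run is *stable* if $y_k\to0$. The program is *stabilizable* if for every run there is a stable run along the same $\omega$ with the same initial triple.

Note that $t_k\to0$ in every run. The vector $y$ can be viewed as the contents of two tanks, which instruction $0$ fills or drains and which may be emptied at any time.

We will store $\omega$ as a point on a parabola. Define

$$N=6r,\qquad a(\omega)=\sum_{k\ge0}6\omega_kN^{-k-1}\in[0,1],\qquad\zeta(a)=(1,a,a^2).$$

For a given $\omega\in\Omega$ write $a_k=a(\omega_k\omega_{k+1}\cdots)$. Then $a_k>0$ and $a_{k+1}=Na_k-6\omega_k$.

Let $\mathcal P=\{(t,\alpha,s)\mid0\le\alpha\le t,\ 0\le s\le t\}$, and write $t(z)$ for the first coordinate of $z\in\mathbb R^3$. Define linear maps $M_b$ and linear functionals $p_a$ on $\mathbb R^3$ by

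$$M_b\zeta(c)=\zeta\big((c+6b)/N\big),\qquad p_a(\zeta(c))=(c-a)^2\qquad(c\in\mathbb R).$$

Each $M_b$ is invertible and preserves $t$. We have $M_0=\operatorname{diag}(1,N^{-1},N^{-2})$ and

$$N^2p_a(M_bz)=p_{Na-6b}(z). \tag{2}$$

Since $p_a(t,\alpha,s)=s-2a\alpha+a^2t$, every $z\in\mathcal P$ satisfies

$$-t(z)\le p_a(z)\le2t(z)\ \text{ if }a\in[0,1],\qquad p_a(z)\ge15\,t(z)\ \text{ if }|a|\ge5. \tag{3}$$

The *process of the program* has states $x=(z,v,y,h,g)\in\mathbb R^3\times\mathbb R^d\times\mathbb R^2\times\mathbb R\times\mathbb R$. Let $\mathcal X$ be the cone given by $z\in\mathcal P$, $\|v\|\le t(z)$ and $y,h,g\ge0$. We declare $x'\in H(x)$ if $x,x'\in\mathcal X$ and there are auxiliary variables

$$u^b\in\mathcal P,\quad(v^b,\hat v^b)\in t(u^b)R_b\quad(b\in B),\qquad\bar u\in\mathcal P,\qquad\lambda\ge0$$

such that

$$z=\sum_bM_bu^b+\lambda\zeta(0)+\bar u,\qquad t(\bar u)\le g, \tag{4a}$$

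$$\Big\|v-\sum_bv^b\Big\|\le\lambda+t(\bar u), \tag{4b}$$

$$z'=\sum_b\kappa_bu^b,\qquad v'=\sum_b\kappa_b\hat v^b,\qquad y'\le y+f(v^0), \tag{4c}$$

$$h'\le h+\lambda,\qquad g'\le2g+\min_b\sum_{c\ne b}\mu^c. \tag{4d}$$

Here $\mu^0=t(u^0)+h+\lambda$ and $\mu^c=t(u^c)$ for $c\ne0$.

In words, the state is split among the instructions, and two parts of it may be discarded. Mixing different instructions allows $g$ to become positive. After that $g$ can double until it permits discarding everything. The part $\lambda\zeta(0)$ encodes the sequence $00\cdots$ and may always be discarded, which $h$ records.

All these conditions are finite systems of homogeneous rational linear inequalities. Fourier–Motzkin elimination therefore computes $H$ as a rational process on $\mathbb R^{d+7}$. It is immediate that $H(0)=\{0\}$. Along any trajectory, both $t_k:=t(z_k)$ and $t_k+h_k$ are nonincreasing.

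The *lift* of a run along $\omega$ is the sequence

$$x_k=\big(t_k\zeta(a_k),\,t_kw_k,\,y_k,\,0,\,0\big).$$

It is a trajectory of $H$: for $b=\omega_k$ take $u^b=t_k\zeta(a_{k+1})$ and $(v^b,\hat v^b)=t_k(w_k,w_{k+1})$, and set all other auxiliary variables to zero. The lift is stable if and only if the run is.

**Lemma 7.** *Let $\omega\in\Omega$. Every trajectory of $H$ with $t_0>0$, $z_0=t_0\zeta(a(\omega))$ and $h_0=g_0=0$ is the lift of a run along $\omega$.*

**Proof.** Put $\tilde z_k=z_k+h_k\zeta(0)$ and $Q_k=p_{a_k}(\tilde z_k)+2g_k$. Fix auxiliary variables for every step, and consider step $k$. Let $b=\omega_k$ and

$$\nu_k=\sum_{c\ne b}\mu^c\ge0,\qquad\varepsilon_k=h_k+\lambda_k-h_{k+1}\ge0.$$

Set $\tilde u^0=u^0+(h_k+\lambda_k)\zeta(0)$ and $\tilde u^c=u^c$ for $c\neq0$. Then $\tilde u^c\in\mathcal P$ and $t(\tilde u^c)=\mu^c$. As $M_0\zeta(0)=\zeta(0)$, we have

$$\tilde z_k=\sum_cM_c\tilde u^c+\bar u,\qquad\tilde z_{k+1}=\sum_c\kappa_c\tilde u^c-\varepsilon_k\zeta(0).$$

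For $c\ne b$, the number $Na_k-6c=a_{k+1}+6(b-c)$ has modulus at least $5$. Hence (2) and (3) give

$$N^2p_{a_k}(\tilde z_k)\ge p_{a_{k+1}}(\tilde u^b)+15\nu_k-N^2g_k,$$

$$p_{a_{k+1}}(\tilde z_{k+1})\le\kappa_b\,p_{a_{k+1}}(\tilde u^b)+2\nu_k-\varepsilon_ka_{k+1}^2.$$

Combining these with $g_{k+1}\le2g_k+\nu_k$, and using $\kappa_b\ge\frac12$ and $\kappa_bN^2\ge4$, we obtain

$$
\begin{aligned}
Q_{k+1}&\le\kappa_bN^2\big(p_{a_k}(\tilde z_k)+g_k\big)+4g_k-(15\kappa_b-4)\nu_k-\varepsilon_ka_{k+1}^2\\
&\le\kappa_bN^2Q_k-\nu_k-\varepsilon_ka_{k+1}^2.
\end{aligned}
$$

We have $Q_0=0$. If some $\nu_k$ or $\varepsilon_k$ were positive, then $Q_k\to-\infty$. This is impossible, because (3) gives $Q_k\ge-(t_k+h_k)\ge-t_0$. So $\nu_k=\varepsilon_k=0$ for all $k$.

It follows that $g$ and $\bar u$ always vanish, and that $h_{k+1}=h_k+\lambda_k$. Whenever $\omega_k\ne0$ we have $h_k+\lambda_k\le\nu_k=0$. This happens infinitely often and $h$ is nondecreasing, so $h$ and $\lambda$ always vanish too.

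Thus only the auxiliary variables of instruction $\omega_k$ remain in step $k$. By induction, (4a) and (4c) give $u^{\omega_k}=t_k\zeta(a_{k+1})$, $t_{k+1}=\kappa_{\omega_k}t_k$ and $z_{k+1}=t_{k+1}\zeta(a_{k+1})$. By (4b) and (4c), $(t_k,v_k/t_k,y_k)$ is a run along $\omega$. ∎

The next lemma deals with all other feasible states.

**Lemma 8.** *Let $x_0\in\mathcal F(H)$. Then $x_0$ is the initial state of the lift of a run, or some trajectory from $x_0$ is eventually zero and satisfies $g_k\le\max\{g_0,3(t_0+h_0)\}$ for all $k$.*

**Proof.** Take a trajectory from $x_0$, together with auxiliary variables. Redefine $h_k$ and $g_k$ for $k\ge1$ recursively, so that (4d) holds with equalities. The right-hand sides of (4d) are nondecreasing in $h$ and $g$. So the new values are at least the old ones, and we still have a trajectory.

Suppose that some $g_k$ is positive. Then $g_k\to\infty$, so there is a first $k$ with $g_k\ge t_k$. Choosing $\bar u=z_k$ and all other auxiliary variables zero shows that $0\in H(x_k)$. Before time $k$ we have $g_j<t_0$, and if $k>0$ then $g_k\le2t_0+(t_0+h_0)$. This gives the second alternative.

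Now suppose that $g_k=0$ for all $k$. Then in every step $\bar u=0$, and at most one of the numbers $\mu^b$ is nonzero. There are two cases.

In the first case, $u^b=0$ for all $b\ne0$ from some time $k_0$ on. Then $z_k=M_0z_{k+1}+\lambda_k\zeta(0)$ for $k\ge k_0$. So the last two coordinates of $z_k$ are multiplied by $N$ and $N^2$ in each step. They are bounded, and therefore $z_{k_0}=t_{k_0}\zeta(0)$. Choosing $\lambda=t_{k_0}$ and all other auxiliary variables zero shows that $0\in H(x_{k_0})$.

In the second case, infinitely many steps have $u^b\ne0$ for some $b\ne0$. In these steps $h_k+\lambda_k\le\mu^0=0$. Hence $h$ and $\lambda$ always vanish. Also $t_k>0$ for all $k$. So in step $k$ exactly one $u^b$ is nonzero, and the corresponding instructions form a sequence $\omega\in\Omega$. Moreover,

$$z_0/t_0=M_{\omega_0}\cdots M_{\omega_{k-1}}(z_k/t_k).$$

This matrix product maps $\zeta(c)$ to $\zeta(a_0+N^{-k}(c-a_k))$, so it converges to the map $z\mapsto t(z)\zeta(a_0)$. Since $z_k/t_k$ is bounded, $z_0=t_0\zeta(a(\omega))$. Lemma 7 now gives the first alternative. ∎

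**Corollary 9.** *A program is stabilizable if and only if its process is stabilizable.*

**Proof.** Suppose that the process is stabilizable, and take a run. Applying Lemma 7 to a stable trajectory from the initial state of its lift gives the required stable run. The converse follows from Lemma 8 by lifting stable runs. ∎

## VI. Linear orders and a scalar system

Let $\prec$ be a linear order on $\mathbb N$ with least element $0$ and greatest element $1$. Call it *ascending* if it has an infinite strictly increasing sequence. Let $I_j=\{0,\dots,j+1\}$, and let $\pi_j$ be the $\prec$-largest element of $I_j$ that precedes $j+2$.

We assign positive integer positions $c_j(i)$ to the elements $i\in I_j$. Start with $c_0(0)=1$ and $c_0(1)=2$, and put

$$D_j=c_j(\pi_j),\qquad\phi_j(q)=\max\{q,\,11q-10D_j\},$$

$$c_{j+1}(i)=\phi_j(c_j(i))\quad(i\in I_j),\qquad c_{j+1}(j+2)=2D_j.$$

The ratio $\phi_j(q)/q$ is nondecreasing for $q>0$. Also $\phi_j(D_j)=D_j$ and $\phi_j(2D_j)=12D_j$. By induction, for $i,i'\in I_j$,

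$$i\prec i'\ \Longrightarrow\ c_j(i')\ge2c_j(i). \tag{5}$$

The largest position is $L_j:=c_j(1)\le2\cdot11^j$. Consider the following time-varying system with scalar state $\ell_j$ and scalar input $m_j$:

$$
\begin{gathered}
1\le\ell_j\le L_j,\qquad0\le m_j\le22^{j+1},\qquad\ell_j\le L_jm_j,\\
\ell_{j+1}\ge\ell_j-2^{-j}m_j,\qquad\ell_{j+1}\ge11\ell_j-10D_jm_j.
\end{gathered} \tag{6}
$$

It always has the solution $\ell_j=m_j=1$. We ask whether the input can tend to zero.

**Example 10.** If $0\prec2\prec3\prec\cdots\prec1$, then $D_j=2^j$, and $\ell_j=1$, $m_j=2^{-j}$ is a solution. If $0\prec\cdots\prec3\prec2\prec1$, then $D_j=1$ and $L_j=1+11^j$. In this case, once the input stays below $\frac12$, the state grows like $11^j$. So $m_j\ge\ell_j/L_j$ cannot tend to zero.

**Lemma 11.** *Let $j_0\in\mathbb N$ and $\ell_{j_0}\in[1,L_{j_0}]$. System (6) has a solution for $j\ge j_0$ with this initial state and with $m_j\to0$ if and only if $\prec$ is ascending.*

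**Proof.** Suppose that $\prec$ is ascending. The input $m_{j_0}=22^{j_0+1}$ allows $\ell_{j_0+1}=1$. For $j>j_0$ choose $i_j\in I_j$ with $i_{j_0+1}=0$ and $i_j\preceq i_{j+1}$, strictly for infinitely many $j$. Put

$$m_j=\ell_j/c_j(i_j),\qquad\ell_{j+1}=m_jc_{j+1}(i_j)=\max\{\ell_j,\,11\ell_j-10D_jm_j\}.$$

Then $m_{j_0+1}=1$ and $m_{j+1}/m_j=c_{j+1}(i_j)/c_{j+1}(i_{j+1})$. By (5), $m_j$ is nonincreasing and tends to zero. Since $1\le\ell_j\le L_jm_j\le L_j$, this is a solution.

Conversely, take a solution with $m_j\to0$. After increasing $j_0$ we may assume that $j_0\ge2$ and $m_j\le1$. Replacing $m_j$ by $\sup_{i\ge j}m_i$ preserves (6), so we may also assume that $m_j$ is nonincreasing. It is positive, because $L_jm_j\ge1$. From here on, all times are at least $j_0$.

Put $q_j=\ell_j/m_j$. We have $m_j\phi_j(q_j)\ge\ell_j\ge1$ and $\ell_{j+1}\ge m_j\phi_j(q_j)-2^{-j}$. Therefore

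$$q_{j+1}\ge\eta_j\phi_j(q_j),\qquad\eta_j:=(1-2^{-j})\,m_j/m_{j+1}.$$

For $i\in I_j$ let $\rho_j(i)=q_j/c_j(i)$. If $\rho_j(i)\ge1$, then monotonicity of $\phi_j(q)/q$ gives $\rho_{j+1}(i)\ge\eta_j\rho_j(i)$. Since $\eta_j\cdots\eta_{l-1}\ge m_j/(2m_l)$, induction on $l$ shows that

$$\rho_j(i)\ge2\ \Longrightarrow\ \rho_l(i)\ge2\eta_j\cdots\eta_{l-1}\ge m_j/m_l\ge1\quad\text{for all }l\ge j. \tag{7}$$

Let $J=\{i\mid\rho_j(i)\to\infty\}$. We have $0\in J$, since $c_j(0)=1$ and $q_j\ge1/m_j$. We have $1\notin J$, since $q_j\le L_j$. It suffices to show that $J$ has no $\prec$-largest element. Suppose that $p$ is one.

If $\pi_j=p$, then $\rho_{j+1}(j+2)=\rho_{j+1}(p)/2$. For large $j$ this is at least $2$, and (7) would give $p\prec j+2\in J$. So there is a $j_1$ with $p\in I_{j_1}$ and $\pi_j\ne p$ for all $j\ge j_1$. The successor $p'$ of $p$ in $I_{j_1}$ therefore remains its successor in all later $I_j$. We will show that $c_j(p')/c_j(p)$ is bounded. This gives $p'\in J$, a contradiction.

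For $j\ge j_1$ define

$$S_j=\sum_{i\in I_j,\ i\prec p}c_j(i)/c_j(p).$$

If $\pi_j\succeq p'$, then $c_j(p)$, $c_j(p')$ and $S_j$ do not change in step $j$.

Otherwise $\pi_j\prec p$, and $\delta_j:=D_j/c_j(p)\le\frac12$. In this step $c_j(p)$ is multiplied by $11-10\delta_j\ge6$. So $c_j(p')/c_j(p)$ is multiplied by at most

$$11/(11-10\delta_j)\le1+2\delta_j.$$

In $S_j$, the term $\delta_j$ belonging to $\pi_j$ is replaced by the terms of $\pi_j$ and $j+2$. Their sum is $3D_j/c_{j+1}(p)\le\delta_j/2$. No other term increases, so $S_{j+1}\le S_j-\delta_j/2$.

The $\delta_j$ of all steps of the second kind thus sum to at most $2S_{j_1}$. Hence $\prod(1+2\delta_j)$ is finite, as required. ∎

The following is the usual passage from trees to orders.

**Lemma 12.** *Let $U\subseteq\mathbb N\times\{0,1\}^{\mathbb N}$ be $\Sigma^1_1$. There are orders $\prec_{e,\theta}$ as above such that $(e,\theta)\in U$ if and only if $\prec_{e,\theta}$ is ascending. The restriction of $\prec_{e,\theta}$ to $I_j$ is computable from $e$ and the first $j$ bits of $\theta$.*

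**Proof.** Take the trees of (F1). List all finite sequences computably and without repetition as $s_1,s_2,\dots$, with $|s_i|\le i$. After $0$, place the numbers $i+1$ with $s_i\in T_{e,\theta}$, in the reverse of the Kleene–Brouwer order of the $s_i$. Then place the remaining numbers $i+1\ge2$ in reverse numerical order, and finally $1$. The claim follows from (F2). ∎

## VII. Nonexistence theorems

We now combine the two constructions.

**Lemma 13.** *Let $U\subseteq\mathbb N\times\{0,1\}^{\mathbb N}$ be $\Sigma^1_1$. From $e$ one can compute a rational process $H_e$ on $\mathbb R^{19}$ with $H_e(0)=\{0\}$ and the following properties.*

1. *There is a continuous map $X_e:\{0,1\}^{\mathbb N}\to\mathcal F(H_e)$ such that $X_e(\theta)\in\mathcal S(H_e)$ if and only if $(e,\theta)\in U$.*
2. *$H_e$ is stabilizable if and only if $(e,\theta)\in U$ for all $\theta$.*

**Proof.** We let $H_e$ be the process of a program with twelve registers. These are the two flow registers $f(w)$, a label, three counters, two timing registers $\tau,\chi$, three data registers $\bar\ell,\bar\ell',\bar m$, and an accumulator $\xi$.

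*Flowcharts.* The program is given by a finite directed graph. Its nodes carry distinct rational labels in $[-1,1]$, positive for special *pump nodes* and negative for all others. Each edge is a nonzero instruction. It requires the label register to equal the label of its source, sets that register to the label of its target, and halves $\tau$. It may also perform linear tests, make affine assignments, or guess values in $[0,1]$. Other registers are unchanged.

There is one exceptional edge, GEAR, which divides $\tau$ by $44$ instead of $2$. Instruction $0$ requires a nonnegative label, sets $\chi:=\chi+\tau$, and changes no other register. Thus, if $\tau\neq0$, GEAR multiplies $t/\tau$ by $22$ and all other instructions preserve this ratio.

*Pumping.* The routine PUMP$(\varphi)$ has two edges. The first sets $\chi:=0$, sets the flow registers to $\varphi$, and enters a pump node. The second leaves this node under the test $\chi=1$. If a run traverses both edges, then $\tau>0$ and instruction $0$ is executed exactly $1/\tau$ times in between. The terms $t_kf(w_k)$ of these steps add up to $(t/\tau)\varphi$.

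*Counters.* A counter register $c$ stores $i\in\mathbb N$ as $2^{-i}$. Clearing is $c:=1$, incrementing is $c:=c/2$, the zero test is $c=1$, and decrementing is $c:=2c$ under the test $c\le\frac12$.

The routine CHECK clears the second and third counters. It then decrements the first and increments the second until the first passes the zero test, and finally moves the value back. After a complete pass through CHECK, all counters store natural numbers, whatever they contained before. From then on they can carry out any algorithm: two counters simulate any number of counters [20, Chapter 14], and the third serves to encode the input and decode the output.

*Testing inequalities.* Let $\psi=(1,\bar\ell,\bar\ell',\bar m)$, and suppose that the counters have computed a vector $\beta\in\mathbb Z^4$. Write $\beta=\sum_{i=0}^l2^i\beta_i$ with $\beta_i\in\{-1,0,1\}^4$. Set $\xi:=0$, execute

$$\xi:=\xi/2+\langle\beta_i,\psi\rangle/8\qquad\text{for }i=0,\dots,l,$$

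and test $\xi\ge0$. The accumulator stays in $[-1,1]$ and ends at $2^{-l-3}\langle\beta,\psi\rangle$. So finitely many instructions suffice to test any computed inequality $\langle\beta,\psi\rangle\ge0$. The sequence of instructions used does not depend on $\psi$.

*The program.* Identify $\mathbb N$ computably with the set of finite binary strings. The program repeats the following round.

1. CHECK. Let $\sigma$ be the string in the first counter, and let $j=|\sigma|$.
2. Take one of two edges, and accordingly append $0$ or $1$ to $\sigma$. By Lemma 12, the new string determines $D_j$, $L_j$ and $L_{j+1}$.
3. Guess $\bar m,\bar\ell'\in[0,1]$. Test the inequalities (6) for $\ell_j=L_j\bar\ell$, $\ell_{j+1}=L_{j+1}\bar\ell'$ and $m_j=22^{j+1}\bar m$. Set $\bar\ell:=\bar\ell'$, and leave the new string in the first counter.
4. GEAR, then PUMP$(1,0)$, then PUMP$(-\bar m,0)$.

*Analysis of runs.* Consider any run along some $\omega\in\Omega$, with arbitrary initial registers. The nonzero entries of $\omega$ form an infinite path in the flowchart.

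Suppose that the run begins only finitely many rounds. Step 4 contains no cycle of edges, so the run eventually stays in steps 1–3. Then instruction $0$ no longer occurs, and setting $y=0$ from there on gives a stable run.

Otherwise, the run eventually consists of complete rounds $j=j_0,j_0+1,\dots$. Their strings are the prefixes of some $\theta$, and their data solve (6) for $\prec_{e,\theta}$. Since the pumps are completed, $\tau>0$. Hence there is a constant $\gamma>0$ with $t/\tau=\gamma\,22^{j+1}$ during the pumps of round $j$. All runs along $\omega$ with the same initial triple have the same labels, counters, $t$, $\tau$ and $\chi$. So they share $j_0$, $\theta$ and $\gamma$. We claim that

$$\text{one of these runs is stable}\iff(e,\theta)\in U. \tag{8}$$

The second pump of round $j$ removes at least $\gamma m_j$ from the first tank, whose content must remain nonnegative. So a stable run has $m_j\to0$. Lemmas 11 and 12 then give $(e,\theta)\in U$.

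Conversely, let $(e,\theta)\in U$. Keep the given run until the start of round $j_0$. By Lemmas 11 and 12, there is a solution of (6) with the same $\ell_{j_0}$ and with $m_j\to0$. Use it for all further guesses. Then every test is passed, with the same sequence of instructions. Empty both tanks at once. In round $j$, raise the first tank from $0$ to $\gamma m_j$ during the first pump, in increments $t\bar m\le t$, and let the second pump bring it back to $0$. This run is stable, which proves (8).

*Conclusion.* Start at step 1 with the empty string, $t=\tau=1$, $\bar\ell=\frac12$, $y=0$, and fixed values in the other registers. Call this register vector $w_0$. Choosing the bits of $\theta$ in step 2 determines a sequence $\omega(\theta)\in\Omega$, because $1/\tau$ is always an integer and so each pump ends. Each entry of $\omega(\theta)$ depends on finitely many bits of $\theta$. The solution $\ell_j=m_j=1$, with the tanks operated as above, gives a run along $\omega(\theta)$. Hence

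$$X_e(\theta)=\big(\zeta(a(\omega(\theta))),\,w_0,\,0,\,0,\,0\big)$$

is feasible and depends continuously on $\theta$.

Property 1 follows from Lemma 7 and (8). It implies the "only if" part of property 2. Conversely, if $(e,\theta)\in U$ for all $\theta$, then the analysis of runs shows that the program is stabilizable. By Corollary 9, so is $H_e$. ∎

**Theorem 14.** *Stabilizability of rational convex processes is $\Pi^1_2$-complete. This remains true for processes on $\mathbb R^{19}$ with $H(0)=\{0\}$.*

**Proof.** Stabilizability says that for every trajectory there is a stable trajectory with the same initial state. This is a $\Pi^1_2$ statement. Hardness follows from (F1) and Lemma 13. ∎

A closed function can be described by a sequence of integers, listing the rational boxes that miss its epigraph. So any criterion of the form "there exist closed functions satisfying a given $\Pi^1_1$ condition" is $\Sigma^1_2$, whether the condition refers to $H$ or to its dual. By (F3), no such criterion is equivalent to stabilizability. The same reasoning yields one process that defeats all descent rules at once.

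**Theorem 15.** *There is a stabilizable rational convex process on $\mathbb R^{19}$, with $H(0)=\{0\}$ and closed feasible set, that has no Borel controller and no descent rule.*

**Proof.** Consider the following property of a rational process $H$ on $\mathbb R^{19}$ with $H(0)=\{0\}$:

> There is a $c\in\mathbb N^{\mathbb N}$ such that, for every trajectory $(x_k)$, some stable trajectory starting at $x_0$ belongs to $\Delta^1_1(x_0,c)$.

By (F4), this property is $\Sigma^1_2$, and it holds whenever $H$ has a Borel controller. It clearly implies stabilizability. By Theorem 14 and (F3), it is not equivalent to stabilizability. So some stabilizable $H$ fails it, and this $H$ has no Borel controller. Lemmas 1 and 5 give the remaining claims. ∎

The regularity in Theorem 15 is close to sharp. By the Jankov–von Neumann theorem [19, Theorem 18.1], stable trajectories of a closed stabilizable process can always be selected in a universally measurable way.

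**Theorem 16.** *There is a rational convex process $H$ on $\mathbb R^{19}$ for which $\mathcal F(H)$ is closed and $\mathcal S(H)$ is not a Borel set.*

**Proof.** By (F3), take a non-Borel $\Sigma^1_1$ set $A\subseteq\{0,1\}^{\mathbb N}$. Apply Lemma 13 to $U=\mathbb N\times A$. Then $A$ is the preimage of $\mathcal S(H_0)$ under the continuous map $X_0$, and $\mathcal F(H_0)$ is closed by Lemma 1. ∎

The definition of stabilizability in [5] places no bound on transients. Our last result determines what such a bound changes.

**Theorem 17.** *A rational convex process that is stabilizable with bounded overshoot has a Borel controller. Stabilizability with bounded overshoot of rational processes is $\Pi^1_1$-complete, also on $\mathbb R^{19}$.*

**Proof.** For $C\in\mathbb N$, let $\mathcal G_C$ be the set of triples $(x,k,(x_i))$ such that $k\ge1$ and $(x_i)$ is a trajectory from $x$ with

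$$\sup_i\|x_i\|\le C\|x\|,\qquad\|x_k\|\le\tfrac12\|x\|.$$

The states $x_k$ are feasible, so such segments can be concatenated. Hence $H$ is stabilizable with bounded overshoot if and only if, for some $C$, every feasible $x$ lies in the projection of $\mathcal G_C$.

The set $\mathcal G_C$ is closed and has $\sigma$-compact sections over $x$. Selecting from it by (F5) and concatenating gives a Borel controller.

By compactness, a trajectory as above exists for given $x,C,k$ if and only if arbitrarily long finite ones exist. By Fourier–Motzkin elimination, this is an arithmetical condition. So stabilizability with bounded overshoot is $\Pi^1_1$.

For hardness, it suffices by (F1) to express that a computable tree $T$ has no infinite branch. Use the conventions of Lemma 13, with the first counter now coding a finite sequence $s$ of natural numbers. Let instruction $0$ also require that the two flow registers sum to zero. A round is as follows.

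1. CHECK.
2. Choose $i\in\mathbb N$ by a loop that can be left at any pass. Append $i$ to $s$, and continue only if the result is in $T$.
3. PUMP$(-1,1)$, then PUMP$(1,-1)$.

Suppose that $T$ has an infinite branch. Following it gives a run from $t=\tau=1$ and $y=(1,0)$. In every run with the same instructions and initial triple, the first tank contains at least $1$ whenever step 3 begins. By Corollary 9, the process is not stabilizable.

Suppose that $T$ has no infinite branch. Then every run begins only finitely many rounds, and can be made stable by emptying the tanks. Along every trajectory, $t+h$ and the total content of the tanks are nonincreasing, while $\|z\|,\|v\|\le t$. The coordinate $g$ vanishes on lifts, and Lemma 8 bounds it for the remaining feasible states. So the process is stabilizable with bounded overshoot. ∎

## VIII. Conclusions

For nonstrict convex processes, the possibility of steering each feasible state to the origin does not imply that a Borel controller does so, even when the graph is a rational polyhedral cone. No decrease condition on closed functions can therefore characterize stabilizability. A converse Lyapunov theorem must restrict the processes, for example by domain conditions as in [5], [6], or else change the stability notion, for example by requiring uniformity.

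In our examples the difficult states lie on the boundary face $g=0$ of the feasible set. We have not tried to minimize the dimension, and the smallest dimension in which Theorems 14–16 hold is left open.

## References

[1] R. T. Rockafellar, *Convex Analysis*. Princeton University Press, 1970.

[2] G. V. Smirnov, *Introduction to the Theory of Differential Inclusions*. American Mathematical Society, 2002.

[3] V. N. Phat, "Weak asymptotic stabilizability of discrete-time systems given by set-valued operators," *J. Math. Anal. Appl.*, vol. 202, pp. 363–378, 1996.

[4] R. Goebel, "Lyapunov functions and duality for convex processes," *SIAM J. Control Optim.*, vol. 51, pp. 3332–3350, 2013.

[5] J. Eising and M. K. Camlibel, "On duality for Lyapunov functions of nonstrict convex processes," arXiv:2010.15568, 2020.

[6] J. Eising and M. K. Camlibel, "A geometric approach to convex processes: from reachability to stabilizability," arXiv:2106.05128, 2021.

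[7] V. D. Blondel, O. Bournez, P. Koiran, and J. N. Tsitsiklis, "The stability of saturated linear dynamical systems is undecidable," *J. Comput. System Sci.*, vol. 62, pp. 442–462, 2001.

[8] J. Löfberg, "The global asymptotic stability problem for linear MPC is undecidable," arXiv:2609.09930, 2026.

[9] N. Fijalkow, J. Ouaknine, A. Pouly, J. Sousa-Pinto, and J. Worrell, "On the decidability of reachability in linear time-invariant systems," in *Proc. HSCC*, 2019.

[10] Y. Zhao, T. Zhao, and T. Gan, "On the termination of linear constraint loops," arXiv:2612.20477, 2026.

[11] C. M. Kellett and A. R. Teel, "Smooth Lyapunov functions and robustness of stability for difference inclusions," *Systems Control Lett.*, vol. 52, pp. 395–405, 2004.

[12] D. Blackwell, "Discounted dynamic programming," *Ann. Math. Statist.*, vol. 36, pp. 226–235, 1965.

[13] O. Finkel, "Highly undecidable problems about recognizability by tiling systems," arXiv:0811.3704, 2008.

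[14] E. Balas, "Disjunctive programming: properties of the convex hull of feasible points," *Discrete Appl. Math.*, vol. 89, pp. 3–44, 1998.

[15] D. Monniaux, "On the decidability of the existence of polyhedral invariants in transition systems," *Acta Informatica*, vol. 56, pp. 385–389, 2019.

[16] D. Monniaux, "The existence of polyhedral invariants is undecidable for linear systems," arXiv:2609.31146, 2026.

[17] D. Harel, "Effective transformations on infinite trees, with applications to high undecidability, dominoes, and fairness," *J. ACM*, vol. 33, pp. 224–248, 1986.

[18] Y. N. Moschovakis, *Descriptive Set Theory*, 2nd ed. American Mathematical Society, 2009.

[19] A. S. Kechris, *Classical Descriptive Set Theory*. Springer, 1995.

[20] M. L. Minsky, *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.
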